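\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\begin{document}

\title{Error exponents of hypothesis tests for Gibbs distributions: a proof by tilting to the median}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Denker, Lopes and Lopes expressed the decay rates of the errors of Neyman-Pearson tests between two Gibbs measures in terms of the pressure. We give an elementary and self-contained proof of their theorem. The law of a block of symbols is tilted until the threshold is a median, rather than the mean, of the log-likelihood ratio, and blocks are then concatenated according to a sign rule. No law of large numbers, ergodic theorem, spectral theory, differentiability of the pressure or convex duality is used. The rates for minimax tests and Bayes solutions follow at once.
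\end{abstract}

\section{Introduction}\label{sec:1}

Let $T$ be the shift on a topologically mixing subshift of finite type $\Omega\subset\{1,\dots,d\}^{\mathbb Z_+}$, given by a matrix of zeros and ones. Let $J_0,J_1>0$ be H\"older continuous functions on $\Omega$ whose transfer operators
$$[\mathcal L_i u](x)=\sum_{T(y)=x}J_i(y)u(y)$$
satisfy $\mathcal L_i1=1$. The Gibbs measure $\mu_i$ is the probability with $\mathcal L_i^*\mu_i=\mu_i$. It is $T$-invariant. We assume $\mu_0\ne\mu_1$, so that $g=\log J_1-\log J_0$ does not vanish identically. This is the setting of Section 3 of Denker, Lopes and Lopes \cite{DLL}, where both measures are positive on all cylinders, and to which expanding maps are reduced by a Markov partition.

A statistician sees the first $n$ symbols of a point and has to decide between $\mu_0$ and $\mu_1$. A Neyman-Pearson test chooses $\mu_1$ when the likelihood ratio exceeds a constant $c_n$. The main theorem of \cite{DLL}, Theorem 3.3 there, gives the exponential rates of both errors when $\frac1n\log c_n\to c$. Below the largest possible growth rate of the likelihood ratio, the rate of the type 1 error is
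$$\inf_{t\ge0}\{P(\log J_0+tg)-tc\},$$
where $P$ is the pressure. The upper bound is Markov's inequality. The purpose of this note is a simple proof of the lower bound.

The idea is the following. Tilt the steps of a bounded-step random walk until they are positive with probability exactly $\frac12$. The event that each of the first $k$ steps points towards the origin then has probability exactly $2^{-k}$, and on this event the walk stays bounded. This replaces the law of large numbers, at the cost of a factor $2$ per step. When each step is a long block of symbols, that cost is negligible.

In \cite{DLL} the lower bound is referred to a large deviation theorem for $\psi$-mixing processes. The usual direct proof changes measure to the equilibrium state of $\log J_0+tg$ and applies the ergodic theorem, or else applies the G\"artner-Ellis theorem \cite{DZ}. Either argument is short once the thermodynamic formalism of these potentials is granted, including the differentiability of the pressure \cite{Bow,PP}. The present proof needs none of this theory.

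Two other approaches avoid it as well. Cuneo, Jak\v si\'c, Pillet and Shirikyan \cite[Theorem 2.8]{CJPS} prove a large deviation principle for likelihood ratios, under much weaker hypotheses, by the subadditive method of Ruelle and Lanford. Cerf and Petit \cite{CP} give a short version of that method for independent variables. It constructs an entropy function, proves its concavity, computes its Legendre transform and inverts the transform. Here Lemma \ref{lem:3.2} and one concatenation replace these four steps. Closest to our argument is that of Hiai, Mosonyi and Ogawa \cite[Section 3.2]{HMO}. They reduce a weighted sum of the two errors to the case of independent blocks, which they settle by the G\"artner-Ellis theorem. We use the same kind of reduction. The new observation is that after it no limit theorem is needed, because a constant factor per block may be lost.

Exponential tilting and the upper bound go back to Cram\'er and Chernoff (see \cite{Ch,DZ}). The sign rule is that of Riemann's rearrangement theorem, and related rules control Birkhoff sums in \cite{BBD}. We have not found its combination with a tilt to the median in the literature.

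Section \ref{sec:2} defines the tests and proves the one estimate on cylinders that we need. Section \ref{sec:3} proves the main theorem, and Section \ref{sec:4} treats minimax tests and Bayes solutions. Section \ref{sec:5} is an appendix with a direct proof of the classical fact that the pressure is strictly convex. It plays no part in the proof of Theorem \ref{theo:3.3}, and is used only to pass to the formulations of \cite{DLL}.

\section{Neyman-Pearson tests}\label{sec:2}

Let $W_n$ be the set of admissible words of length $n$, and let $[w]$ be the cylinder of $w$. All words below are admissible. By mixing there is $r\ge0$ such that any two words can be joined by inserting $r$ letters, and every word extends in both directions. For the full shift, $r=0$. We write $S_nu=u+u\circ T+\dots+u\circ T^{n-1}$ and
$$\ell(w)=\log\frac{\mu_1[w]}{\mu_0[w]}.$$

A test is a function $\phi:W_n\to[0,1]$, regarded as a function on $\Omega$. It gives the probability of deciding for $\mu_1$. A {\it Neyman-Pearson test} with constant $c_n>0$ is a test $\phi_n$ with
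$$\phi_n(w)=1\ \text{ if }\ell(w)>\log c_n,\qquad \phi_n(w)=0\ \text{ if }\ell(w)<\log c_n.$$
Its values in case of equality are arbitrary. Its errors of type 1 and 2 are
$$\alpha_n=\int\phi_n\,d\mu_0,\qquad 1-\beta_n=\int(1-\phi_n)\,d\mu_1.$$
(The $n$-th test in \cite{DLL} uses $n+1$ symbols, which changes no limit.)

\begin{lemma}\label{lem:2.1}
There are constants $K$ and $C$ with the following properties. For $i=0,1$, $w\in W_n$ and $x\in[w]$,
\begin{equation}\label{eq:gibbs}
|\log\mu_i[w]-S_n\log J_i(x)|\le K.
\end{equation}
If $w$ contains $k\ge0$ words $v_1,\dots,v_k$ at disjoint positions, which leave $j$ letters of $w$ uncovered, then
\begin{equation}\label{eq:blocks}
\begin{aligned}
\Big|\log\mu_0[w]-\sum_{s=1}^k\log\mu_0[v_s]\Big|&\le C(k+j),\\
\Big|\ell(w)-\sum_{s=1}^k\ell(v_s)\Big|&\le C(k+j).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
We have $\mu_i[w]=\int\mathcal L_i^{n+r}\mathbb I_{[w]}\,d\mu_i$. At every point the integrand is a sum of at least one and at most $d^r$ terms $\exp\{S_{n+r}\log J_i(y)\}$ with $y\in[w]$. By H\"older continuity each exponent differs from $S_n\log J_i(x)$ by a uniformly bounded amount. This gives (\ref{eq:gibbs}), the usual Gibbs property.

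Now split $S_n\log J_i(x)$ along the words $v_s$ and apply (\ref{eq:gibbs}) to $w$ and to each $v_s$. The total error is at most $(k+1)K+j\|\log J_i\|_\infty$. Since $k+j\ge1$, (\ref{eq:blocks}) follows.
\end{proof}

\section{Large deviation of the errors}\label{sec:3}

Put $Z_n(t)=\sum_{w\in W_n}\mu_0[w]e^{t\ell(w)}$ and
\begin{gather*}
f_0(t)=\lim_{n\to\infty}\frac1n\log Z_n(t),\qquad
A_0=\lim_{n\to\infty}\frac1n\max_{W_n}\ell,\\
\Lambda_0(c)=\inf_{t\ge0}\{f_0(t)-tc\}.
\end{gather*}
Exchanging $\mu_0$ and $\mu_1$ defines $f_1$, $A_1$ and $\Lambda_1$. Note that $f_1(t)=f_0(1-t)$. By (\ref{eq:gibbs}) and the definition of the pressure through partition sums, $f_0(t)=P(\log J_0+tg)$. Likewise $A_0=\lim\frac1n\max S_ng$. So these are the free energy functions and the constants of \cite{DLL}.

\begin{lemma}\label{lem:3.1}
The limits exist and are finite, $f_0$ is convex, $f_0(0)=f_0(1)=0$, and
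\begin{equation}\label{eq:fekete}
\log Z_m(t)\ge mf_0(t)-2C(1+|t|)\qquad(m\ge1,\ t\in\mathbb R).
\end{equation}
The function $\Lambda_0$ is finite and continuous on $(-\infty,A_0)$.
\end{lemma}

\begin{proof}
By (\ref{eq:blocks}) with $k=2$ and $j=0$, the sequence $\log Z_n(t)+2C(1+|t|)$ is subadditive. So is $\max S_ng$. This gives both limits and (\ref{eq:fekete}). The limits are finite because (\ref{eq:blocks}) with $k=0$ gives $\mu_0[w]\ge e^{-Cn}$ and $|\ell(w)|\le Cn$. Convexity follows from H\"older's inequality, and $Z_n(0)=Z_n(1)=1$.

Keeping in $Z_n(t)$ only a word with maximal $\ell$ shows $f_0(t)\ge tA_0-C$. Hence $-C\le\Lambda_0\le0$ on $(-\infty,A_0)$. As an infimum of affine functions $\Lambda_0$ is concave, and so it is continuous there.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:3.2}
Let $X_1,X_2,\dots$ be independent copies of a random variable $X$ with finitely many values, such that $|X|\le M$ and $\mathbb P(X>0)>0$. There is $t\ge0$ such that for all $k\ge1$
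$$\mathbb P(X_1+\dots+X_k\ge-M)\ \ge\ e^{-tM}\Big(\frac12\,\mathbb Ee^{tX}\Big)^k.$$
\end{lemma}

\begin{proof}
If $\mathbb P(X>0)\ge\frac12$, take $t=0$ and consider the event that all $k$ steps are positive.

Otherwise, let $\mathbb Q_t$ make the $X_s$ independent, with their law reweighted by $e^{tX}/\mathbb Ee^{tX}$. The function $t\mapsto\mathbb Q_t(X_1>0)$ is continuous, is less than $\frac12$ at $t=0$, and tends to $1$ as $t\to\infty$. Fix $t>0$ where it equals $\frac12$. Put $Y_0=0$ and $Y_s=X_1+\dots+X_s$. Let $G$ be the event that for $s=1,\dots,k$
$$X_s>0\ \text{ if }Y_{s-1}\le0,\qquad X_s\le0\ \text{ if }Y_{s-1}>0.$$
Given the earlier steps, each requirement has $\mathbb Q_t$-probability $\frac12$, so $\mathbb Q_t(G)=2^{-k}$. On $G$ we have $|Y_s|\le M$ for all $s\le k$, by induction. Therefore
$$\mathbb P(Y_k\ge-M)\ge\mathbb P(G)=(\mathbb Ee^{tX})^k\int_Ge^{-tY_k}\,d\mathbb Q_t\ge(\mathbb Ee^{tX})^k\,e^{-tM}\,2^{-k}.$$
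\end{proof}

\begin{theorem}\label{theo:3.3}
Let $\phi_n$ be Neyman-Pearson tests whose constants satisfy $\frac1n\log c_n\to c\in\mathbb R$.
\begin{enumerate}
\item If $c<A_0$, then $\frac1n\log\alpha_n\to\Lambda_0(c)$. If $c>A_0$, then $\alpha_n=0$ for all large $n$.
\item If $c>-A_1$, then $\frac1n\log(1-\beta_n)\to\Lambda_1(-c)$. If $c<-A_1$, then $1-\beta_n=0$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $1-\phi_n$ is a Neyman-Pearson test with constant $1/c_n$ for the exchanged pair of measures, so it suffices to prove 1. If $c>A_0$, then $\max_{W_n}\ell<\log c_n$ for large $n$, and $\phi_n=0$.

Let $c<A_0$. For $t\ge0$ we have $\phi_n\le c_n^{-t}e^{t\ell}$, hence $\alpha_n\le c_n^{-t}Z_n(t)$. This gives $\limsup\frac1n\log\alpha_n\le\Lambda_0(c)$.

For the lower bound fix $c<a<b<A_0$. Every large $m$ satisfies
\begin{equation}\label{eq:m}
\max_{W_m}\ell>ma,\qquad ma+2C\le mb,\qquad\frac{ma-C(1+r)}{m+r}>c.
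\end{equation}
Fix such an $m$. Draw $v_1,v_2,\dots\in W_m$ independently with probabilities $\mu_0[v]$, and put $X_s=\ell(v_s)-ma$. By the first condition in (\ref{eq:m}), Lemma \ref{lem:3.2} applies. It provides $M$ and $t\ge0$, which do not depend on $n$. By (\ref{eq:fekete}) and the second condition,
\begin{equation}\label{eq:mgf}
\log\mathbb Ee^{tX_1}\ge mf_0(t)-t(ma+2C)-2C\ge m\Lambda_0(b)-2C.
\end{equation}

For large $n$ let $k=\lfloor n/(m+r)\rfloor$. To each tuple $(v_1,\dots,v_k)$ assign one word $w\in W_n$, by inserting $r$ letters between consecutive blocks and extending at the end. Different tuples give different words. The error in (\ref{eq:blocks}) is at most $\varepsilon_n=C(k+n-km)$, and $\varepsilon_n/n\to C(1+r)/(m+r)$. So by the third condition, for large $n$ every tuple with $X_1+\dots+X_k\ge-M$ satisfies
$$\ell(w)\ge kma-M-\varepsilon_n>\log c_n,$$
and hence $\phi_n(w)=1$. Summing $\mu_0[w]\ge e^{-\varepsilon_n}\prod_s\mu_0[v_s]$ over these tuples gives
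$$\alpha_n\ge e^{-\varepsilon_n}\,\mathbb P(X_1+\dots+X_k\ge-M)\ge e^{-\varepsilon_n-tM}\Big(\frac12\,\mathbb Ee^{tX_1}\Big)^k.$$
With (\ref{eq:mgf}) we obtain
$$\liminf_{n\to\infty}\frac1n\log\alpha_n\ge\frac{m\Lambda_0(b)-C(3+r)-\log2}{m+r}.$$
Let $m\to\infty$ and then $b\downarrow c$, using the continuity of $\Lambda_0$.
\end{proof}

We now restate the result in the form of \cite[Theorem 3.3]{DLL}. The functions $f_i$ are known to be differentiable \cite{PP}, but we do not use this: the statement and its proof are valid with $f_i'$ read as the right derivative.

\begin{corollary}\label{cor:3.4}
Under the same assumptions,
$$\lim_{n\to\infty}\frac1n\log\alpha_n=\begin{cases}
0&\text{if }c\le f_0'(0),\\
f_0(t)-tf_0'(t)&\text{if }c=f_0'(t)\in(f_0'(0),A_0],\\
-\infty&\text{if }c>A_0,\end{cases}$$
$$\lim_{n\to\infty}\frac1n\log(1-\beta_n)=\begin{cases}
0&\text{if }c\ge-f_1'(0),\\
f_1(t)-tf_1'(t)&\text{if }c=-f_1'(t)\in[-A_1,-f_1'(0)),\\
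-\infty&\text{if }c<-A_1.\end{cases}$$
\end{corollary}

\begin{proof}
By symmetry we treat only $\alpha_n$. The third case is in Theorem \ref{theo:3.3}. In the first two cases $c<A_0$, since $f_0'<A_0$ everywhere (Lemma \ref{lem:5.2}). So the limit is the infimum of the convex function $f_0(s)-sc$ over $s\ge0$. It is attained at $s=0$ in the first case, and at $s=t>0$ in the second.
\end{proof}

{\it Remark:} Formulas (3.8) and (3.9) of \cite{DLL} are listed under the type 2 errors but display the type 1 error. We have corrected this misprint. The value $c=A_0$ is not of the form $f_0'(t)$, and there $c$ does not determine the rate: the choices $\log c_n=\max_{W_n}\ell\pm1$ give $\alpha_n=0$ and $\alpha_n\ge e^{-Cn}$, respectively. The cases $c=\pm\infty$ are trivial, since $|\ell|\le Cn$ makes the tests eventually constant.

\section{Minimax tests and Bayes solutions}\label{sec:4}

Let $\pi=(\pi_0,\pi_1)$ be a prior distribution with $\pi_0,\pi_1>0$. (For a degenerate prior the Bayes risk is zero.) A minimax test $\psi_n$ and a Bayes solution $\psi_{\pi,n}$ minimize, respectively,
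\begin{align*}
\mathcal R(\phi)&=\max\Big\{\int\phi\,d\mu_0,\ \int(1-\phi)\,d\mu_1\Big\},\\
\mathcal R_\pi(\phi)&=\pi_0\int\phi\,d\mu_0+\pi_1\int(1-\phi)\,d\mu_1
\end{align*}
over all tests on $W_n$. They exist by compactness. Since $f_0$ is strictly convex (Lemma \ref{lem:5.2}) and vanishes at $0$ and $1$, it has a unique minimum point $t_0$. Moreover $0<t_0<1$ and $f_0(t_0)<0$.

\begin{theorem}\label{theo:4.1}
The risks satisfy
$$\lim_{n\to\infty}\frac1n\log\mathcal R(\psi_n)=\lim_{n\to\infty}\frac1n\log\mathcal R_\pi(\psi_{\pi,n})=f_0(t_0).$$
\end{theorem}

\begin{proof}
The two errors of any test add up to at least
$$e_n=\sum_{w\in W_n}\min\{\mu_0[w],\mu_1[w]\},$$
with equality for a Neyman-Pearson test with $c_n=1$. Hence
$$\tfrac12e_n\le\mathcal R(\psi_n)\le e_n,\qquad\min\{\pi_0,\pi_1\}\,e_n\le\mathcal R_\pi(\psi_{\pi,n})\le e_n.$$
Since $A_0,A_1>0$ (Lemma \ref{lem:5.1}), Theorem \ref{theo:3.3} applies to that test with $c=0$. Both of its errors have the rate $\Lambda_0(0)=\Lambda_1(0)=f_0(t_0)$, and therefore so does $e_n$.
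\end{proof}

{\it Remark:} This is Chernoff's exponent \cite{Ch}. To compare it with \cite{DLL}, note that the constraint $f_0'(t)=-f_1'(s)$ used there means $s=1-t$. For $0<t<1$ the two rates are then
$$f_0(t)-tf_0'(t)\qquad\text{and}\qquad f_0(t)+(1-t)f_0'(t).$$
The larger one is at least $f_0(t)\ge f_0(t_0)$, and they agree exactly at $t=t_0$. This gives \cite[Theorem 4.3]{DLL}, with $t_0$ defined by equality of the two rates, as in the proof given there. (The side condition printed in its equation (4.4) reduces to $f_0''(t)=0$, and should be replaced by this one.)

The Bayes rate does not depend on $\pi$, so Theorem \ref{theo:4.1} corrects \cite[Theorem 4.4]{DLL}. Indeed, the upper bound stated there is the infimum of $f_0(t)+(\pi_1-t)f_0'(t)$. By strict convexity this expression is less than $f_0(t_0)$ when $\pi_1\le t_0<t$ or $t<t_0\le\pi_1$.

\section{Appendix on strict convexity}\label{sec:5}

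Both facts below are classical (see \cite{PP}). We prove them directly so that the note does not depend on the spectral theory of transfer operators. The second proof uses the familiar device of exchanging pieces between two independent samples.

\begin{lemma}\label{lem:5.1}
$A_0>0$ and $A_1>0$.
\end{lemma}

\begin{proof}
Since $\mu_1$ is invariant and is fixed by $\mathcal L_1^*$,
$$A_0\ge\int g\,d\mu_1=\int\sum_{T(y)=x}J_1(y)\log\frac{J_1(y)}{J_0(y)}\ \mu_1(dx).$$
The integrand is the relative entropy of two probability vectors. It is continuous, nonnegative and not identically zero, and $\mu_1$ has full support by (\ref{eq:gibbs}). So $A_0>0$, and $A_1>0$ by symmetry.
\end{proof}

\begin{lemma}\label{lem:5.2}
The function $f_0$ is strictly convex, and $f_0'(t)<A_0$ for all $t$.
\end{lemma}

\begin{proof}
Since $Z_n(t+1)\le e^{\max\ell}Z_n(t)$, we have $f_0(t+1)-f_0(t)\le A_0$. So the second claim follows from the first.

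Fix $t\in\mathbb R$ and $h>0$. Draw $w,w'\in W_n$ independently from $\nu(w)=\mu_0[w]e^{t\ell(w)}/Z_n(t)$, and put $D=\ell(w)-\ell(w')$. By symmetry,
\begin{equation}\label{eq:replica}
\frac{Z_n(t+h)Z_n(t-h)}{Z_n(t)^2}=\mathbb E\cosh(hD)\ge\frac12\,\mathbb Ee^{h|D|}.
\end{equation}

Let $B=12C(1+|t|)$. Choose words $z,z'$ of a common length $m$, both beginning and ending with the letter $1$, such that $\Delta=\ell(z)-\ell(z')$ satisfies $h(\Delta-B)\ge B+2$. This is possible because $A_0>0$, there are words of every length with $\ell\le0$, and attaching $r+1$ letters at each end changes $\ell$ by a bounded amount.

Mark $\lfloor n/m\rfloor$ disjoint windows of $m$ consecutive positions. Call a window {\it active} if one of $w,w'$ reads $z$ there and the other reads $z'$. Let $N$ be the number of active windows. Exchanging the contents of an active window between $w$ and $w'$ keeps both words admissible. By (\ref{eq:blocks}) with $k\le3$ and $j=0$, it changes $\log(\nu(w)\nu(w'))$ by at most $B$. If it moves $z$ into $w$, it increases $D$ by at least $2\Delta-B$.

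These exchanges divide the pairs $(w,w')$ into classes of size $2^N$. Within its class, each pair has conditional probability at least $(2e^B)^{-N}$. Consider the two pairs in which $w$ reads $z$ in all active windows, or in none. One of them has $|D|\ge N(\Delta-B)$. By the choice of $\Delta$ and Jensen's inequality,
\begin{equation}\label{eq:active}
\mathbb Ee^{h|D|}\ge\mathbb Ee^{N}\ge e^{\mathbb EN}.
\end{equation}

Finally, any word can be made to read $z$ in a given window by rewriting that window and at most $r$ letters on each side. This map is at most $d^{m+2r}$-to-one, and by (\ref{eq:blocks}) it changes $\log\nu$ by an amount bounded independently of $n$. The same holds for $z'$. So each window is active with probability at least some $\delta>0$ independent of $n$, and $\mathbb EN\ge\delta\lfloor n/m\rfloor$. Now (\ref{eq:replica}) and (\ref{eq:active}) give
$$f_0(t+h)+f_0(t-h)-2f_0(t)\ge\delta/m>0.$$
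\end{proof}

\end{document}
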